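\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{ALO for two-layer networks:\\ Consistency in non-lazy regimes and a mean-field counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate leave-one-out (ALO) estimates out-of-sample risk from the Jacobian of the fitted values with respect to the labels. Nobel, LeJeune, and Cand\`es extended the formula to nonlinear models and expected it to work for neural networks. We study this question for two-layer networks with fixed output weights and squared loss. Take $n$ sub-Gaussian inputs in dimension $d$, with $n$ polynomial in $d$, a smooth activation, output scale $\alpha$, and weight decay $\lambda$ towards a symmetric initialization. Suppose that the label vector is an odd Lipschitz image of a Gaussian vector, that $n\le c\lambda^2\alpha^2d$, and that $\alpha\gg\log^{3/2}n$. We prove that the training problem has a unique global minimizer and that ALO asymptotically matches all $n$ exact leave-one-out predictions. This includes networks with as many samples as weights, whose features provably change by a constant amount. For every fixed $\alpha$, including the mean-field scale, we give an example in which ALO reports less than the Bayes risk at every width. For quadratic networks of width at least $2d$ with $n\asymp d^2$, we prove consistency for arbitrary labels with bounded second moment and any weight decay, provided the induced matrix regression is well conditioned. The randomized estimator RandALO inherits the consistency results.
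\end{abstract}

\section{Introduction}

A validation set costs data, and $K$-fold cross-validation costs $K$ training runs. For penalized linear models both costs can be avoided. Approximate leave-one-out (ALO) corrects each fitted value $\hat y_i$ using one diagonal entry of the Jacobian $J=\partial\hat y/\partial y$. The RandALO method of \citet{nobel} estimates these entries from a small number of Jacobian--vector products. For squared loss the corrected prediction is
\begin{equation}\label{eq:alo}
\tilde y_i=y_i-\frac{y_i-\hat y_i}{1-J_{ii}}.
\end{equation}

Nothing in \eqref{eq:alo} refers to a linear model. \citet[Appendix A]{nobel} derive it for any differentiable model, and they end their paper with the expectation that it will serve for neural networks. This is plausible under lazy training, where the network behaves like kernel ridge regression, for which \eqref{eq:alo} is exact. The difficult case is the one in which the features move. The objective need not be convex, the tangent features depend on every label, and a refit might land in another basin.

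Our results come from separating two scales. Consider a network of width $k$ with output scale $\alpha$, where $\alpha=\sqrt k$ is the neural tangent normalization and $\alpha=1$ is the mean-field normalization. Heuristically, one sample moves its own preactivations by about $1/\alpha$, while all $n$ samples together move a typical preactivation by about $\sqrt{n/d}/\alpha$. Lazy training needs both quantities to vanish. In the settings below, ALO needs only the first to vanish, and it can fail when the first does not. When $n\gg d$ these are very different requirements.

\paragraph{Contributions.}
All results concern two-layer networks with fixed output weights and squared loss.
\begin{enumerate}
\item We bound the error of \eqref{eq:alo} deterministically at stationary points that satisfy a curvature condition for each neuron (Theorem~\ref{thm:local}).
\item For sub-Gaussian inputs, symmetric Gaussian-type labels, $n\le c\lambda^2\alpha^2d$ polynomial in $d$, and $\alpha\gg\log^{3/2}n$, we prove that ALO matches exact global refitting (Theorem~\ref{thm:main}). No assumption is made on the trained network. The theorem covers regimes that we prove are not lazy (Theorem~\ref{thm:rich}).
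\item For each fixed $\alpha$, we exhibit a strongly convex training problem on which ALO is inconsistent at every width (Theorem~\ref{thm:fail}). The expectation of \citet{nobel} is therefore false without a condition on the scale.
\item We give two results for arbitrary labels. One assumes a stable regularization path (Corollary~\ref{cor:path}). The other, for wide quadratic networks with a well-conditioned design, assumes nothing about the solution (Theorem~\ref{thm:quad}).
\item In the three positive settings, RandALO consistently estimates bounded Lipschitz risks as soon as its number of products diverges (Corollary~\ref{cor:risk}).
\end{enumerate}

\subsection{Related work}

High-dimensional guarantees for ALO were given by \citet{rad} for smooth problems and by \citet{auddy} for the elastic net. \citet{lin} obtain nearly root-$n$ bounds for block penalties, and \citet{bellec} treats every finite-valued strongly convex penalty. These results concern linear models with Gaussian designs. They do not cover even the convex form of a quadratic network, whose features $xx^\top$ are far from Gaussian.

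Leverage formulas for neural networks go back at least to \citet{hansen} and \citet{monari}. Related approximations are central to data attribution \citep{koh,park}, where their accuracy is disputed \citep{bae}. \citet{rubinstein} analyze a Newton step under local curvature and smoothness conditions, and evaluate their bounds for logistic regression. Theorem~\ref{thm:local} is a local statement of the same kind. Theorem~\ref{thm:main} verifies such conditions for a network and identifies the nearby solution with the global refit. \citet{han} estimate test error along gradient descent for networks of bounded width with $n\asymp d$, using a different correction based on state evolution.

Lazy training and the output scale are due to \citet{jacot} and \citet{chizat}, and \citet{liu} explain laziness through the small Hessian of a wide network. Convex duality for networks is developed by \citet{bach} and \citet{pilanci}. We use the dual to obtain concentration of the residuals before knowing that the duality gap vanishes. The relation between quadratic networks and nuclear norm regression is well known, and \citet{erba} use it to compute asymptotic risks for $n\asymp d^2$.

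\section{Approximate leave-one-out for two-layer networks}

Let $x_1,\dots,x_n\in\R^d$ be unit vectors forming the rows of $X$, and let $y\in\R^n$. The network is
\[
f_W(x)=\frac\alpha k\sum_{j=1}^ka_j\sigma(w_j^\top x),\qquad a_j\in\{\pm1\},\quad\alpha\ge1.
\]
We assume that $\sigma\in C^3$ and that $\sigma',\sigma'',\sigma'''$ are bounded and of bounded variation. Examples are $\tanh$, softplus, and GELU. The width $k$ is even and the initialization is paired: $a_{j+k/2}=-a_j$ and $w^0_{j+k/2}=w^0_j$ for $j\le k/2$. Thus $f_{W^0}=0$.

We use coordinates $\theta=\alpha(W-W^0)/\sqrt k\in\R^{kd}$ and write $f(\theta)=(f_W(x_i))_{i\le n}$. The objective is
\[
F(\theta)=\tfrac12\|y-f(\theta)\|^2+\tfrac\lambda2\|\theta\|^2,
\]
and $F_{-i}$ omits the $i$th squared error. With $D_j=\diag(\sigma'(Xw_j))$, the derivative of $f$ is
\[
G=k^{-1/2}[a_1D_1X,\dots,a_kD_kX].
\]
Its rows have bounded norm for every $\alpha$ and $k$. For $u\in\R^n$, the matrix $A(\theta,u)=\lambda I-\nabla^2_\theta\ip u{f(\theta)}$ is block diagonal, with one block for each neuron:
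\[
A_j=\lambda I-\frac{a_j}\alpha\sum_{i=1}^nu_i\sigma''(w_j^\top x_i)x_ix_i^\top .
\]
A stationary point with residual $r=y-f(\theta)$ satisfies $\lambda\theta=G^\top r$. If $A=A(\theta,r)\succ0$, implicit differentiation gives
\begin{equation}\label{eq:jac}
I-J=(I+K)^{-1},\qquad K=GA^{-1}G^\top .
\end{equation}
All our statements concern this true Jacobian. The Gauss--Newton approximation replaces $A$ by $\lambda I$, and we make no claim about it.

We measure nonlinearity by the seminorms
\[
N_p(u)=\frac1\alpha\sup_{w\in\R^d,\ \|v\|=1}\Big|\sum_iu_i\sigma^{(p)}(w^\top x_i)(v^\top x_i)^p\Big|\quad(p=1,2,3),
\qquad b=\sup_{\|u\|=1}N_2(u).
\]
The norm of a symmetric multilinear form on a Euclidean space is attained with all arguments equal \citep{banach}. So $N_p$ also bounds the corresponding form in $p$ different unit vectors. In particular $\|\nabla^2\ip uf\|\le N_2(u)$ everywhere.

\begin{theorem}\label{thm:local}
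Let $\hat\theta$ be a stationary point of $F$ with residual $r$, and suppose $A(\hat\theta,r)\succeq\mu I$ for some $\mu\in(0,1]$. Put $\varepsilon=b+N_3(r)\|X\|/\alpha$. There are $c,C>0$ depending only on $\sigma$ with the following property. If $\varepsilon|r_i|\le c\mu^3$, then $F_{-i}$ has a stationary point $\theta_{-i}$ such that
\[
|\tilde y_i-f_i(\theta_{-i})|\le\frac{C\varepsilon r_i^2}{\mu^4},\qquad
\|\theta_{-i}-\hat\theta\|+\|r_{-i}-r\|\le\frac{C|r_i|}{\mu^2},\qquad
A(\theta_{-i},r_{-i})\succeq\frac\mu2I.
\]
Here $r_{-i}$ is the residual of $\theta_{-i}$ with its $i$th entry set to zero.
\end{theorem}

\begin{proof}
Following \citet[Appendix A]{nobel}, we move the $i$th label until its residual vanishes. Let $\theta(s)$ and $r(s)$ continue the stationary point to the labels $y+se_i$. As long as $A(s)\succeq\mu I/2$, this curve satisfies
\[
r'=(I+K)^{-1}e_i,\qquad\theta'=A^{-1}G^\top r',\qquad w_j'=\frac{a_j}\alpha A_j^{-1}X^\top D_jr' .
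\]
Hence $\|r'\|\le1$, $\|\theta'\|^2\le(2/\mu)\ip{r'}{Kr'}\le2/\mu$, and $\|w_j'\|\le C\|X\|/(\alpha\mu)$. It follows that
\begin{align*}
\|A_j(s)-A_j(0)\|&\le N_2(r(s)-r)+N_3(r)\|w_j(s)-w_j(0)\|\le C\varepsilon|s|/\mu,\\
\|G(s)-G(0)\|&\le b\|\theta(s)-\hat\theta\|\le C\varepsilon|s|/\sqrt\mu .
\end{align*}
The curve therefore exists, with $A(s)\succeq\mu I/2$, for $|s|\le c_1\mu^2/\varepsilon$, where $c_1$ is a small constant.

On this interval the norm $u\mapsto(\|u\|^2+\|A^{-1/2}G^\top u\|^2)^{1/2}$ changes by a factor $1+O(\varepsilon|s|/\mu^2)$. The same is then true of the quadratic forms of $I+K$ and of its inverse. Thus $r_i'(s)=(1-J_{ii})(1+O(\varepsilon|s|/\mu^2))$, and
\[
r_i(s)=(1-J_{ii})\big(s-s_0+O(\varepsilon s^2/\mu^2)\big),\qquad s_0=-\frac{r_i}{1-J_{ii}}=\tilde y_i-y_i .
\]
Since $1/(1-J_{ii})\le1+K_{ii}\le C/\mu$, we have $|s_0|\le C|r_i|/\mu$. For $c$ small, the increasing function $r_i(s)$ therefore has a zero $s_*$ with $|s_*|\le2|s_0|$ and $|s_*-s_0|\le C\varepsilon s_0^2/\mu^2$.

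At $s_*$, sample $i$ drops out of the equation $\lambda\theta=G^\top r(s_*)$. So $\theta_{-i}=\theta(s_*)$ is stationary for $F_{-i}$, and $f_i(\theta_{-i})=y_i+s_*$. The distance bound follows from the bounds on $r'$ and $\theta'$.
\end{proof}

A nearby stationary point is not enough for risk estimation, because sample $i$ may have helped to select the basin. The next lemma rules this out.

\begin{lemma}\label{lem:cert}
A stationary point of $F$ whose residual $r$ satisfies $N_2(r)<\lambda$ is the unique global minimizer, and there $A\succeq(\lambda-N_2(r))I$. The same holds for $F_{-i}$, with the $i$th residual set to zero.
\end{lemma}

\begin{proof}
We have $F(\theta)\ge\ip r{y-f(\theta)}-\frac12\|r\|^2+\frac\lambda2\|\theta\|^2$ for all $\theta$, with equality at the given point. The right side is stationary there, and its Hessian is $A(\theta,r)\succeq(\lambda-N_2(r))I$ everywhere.
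\end{proof}

By a \emph{regularization path} we mean a continuous curve of stationary points with $A\succ0$, indexed by the weight decay $\lambda'\in[\lambda,\infty)$ and tending to $0$ as $\lambda'\to\infty$. This is the curve tracked by a warm-started sweep over $\lambda'$. There is at most one. Indeed, two paths agree for large $\lambda'$, when $F$ is strongly convex on the unit ball, and the implicit function theorem prevents them from separating.

\section{The role of the output scale}

We let $n\to\infty$, with $d$, $k$, and $\alpha$ depending on $n$, and with $\sigma$, $\lambda$, and $L\ge1$ fixed. The constants $c,C$ may change from line to line and depend only on fixed quantities.

\begin{itemize}
\item[(A1)] The inputs are i.i.d.\ unit vectors, independent of $W^0$, with $\E\exp(d(v^\top x)^2/L^2)\le2$ for all unit $v$. Also $n\le d^L$.
\item[(A2)] For $(X,W^0)$ in a set of probability tending to one, the conditional law of $y$ is that of $\Psi(\xi)$. Here $\xi$ is a standard Gaussian vector, and $\Psi$ is odd, is $L$-Lipschitz, and may depend on $(X,W^0)$.
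\end{itemize}

Assumption (A2) holds for Gaussian noise added to a centered Gaussian process target whose kernel matrix has bounded norm. It continues to hold after an odd Lipschitz link is applied. One example has $x$ uniform on the sphere, $n=O(d^2)$, and the target $x^\top Bx-\tr B/d$, where $B$ has independent standard Gaussian entries. Section~\ref{sec:quad} gives the norm bound for this example.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). There is $c_0>0$, depending only on $\sigma$ and $L$, such that if
\[
n\le c_0\lambda^2\alpha^2d\qquad\text{and}\qquad\alpha/\log^{3/2}n\to\infty,
\]
then the following holds with probability tending to one. The objectives $F,F_{-1},\dots,F_{-n}$ have unique global minimizers $\hat\theta,\hat\theta_{-1},\dots,\hat\theta_{-n}$, the regularization path exists and ends at $\hat\theta$, and
\[
\max_{i\le n}|\tilde y_i-f_i(\hat\theta_{-i})|\le C\Big(\frac{\log^{3/2}n}\alpha+\frac{\log n}{\sqrt d}\Big).
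\]
\end{theorem}

\begin{proof}[Proof sketch]
For a worst-case bounded residual, $N_2$ can be of order $n/(\alpha d)$. For a residual with random signs it is only of order $\sqrt{n/d}/\alpha$, up to an additive term $\log^{3/2}n/\alpha$. We need the smaller bound for the residual of a nonconvex problem, which is not yet known even to be continuous in $y$.

We therefore start from the Lagrange dual. Its solution is a proximal map of $y$, so it is $1$-Lipschitz whether or not there is a duality gap. Pairing makes it odd. It is thus a centered sub-Gaussian vector. Since the Lagrangian separates over neurons, $N_2$ is a supremum over $2d$ parameters rather than $kd$, and chaining gives $N_2\le\lambda/4$. This closes the duality gap, and Theorem~\ref{thm:local} and Lemma~\ref{lem:cert} apply. The full proof is in Appendix~\ref{app:main}.
\end{proof}

\subsection{Growing scale: The features can move}

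For $\alpha=\sqrt k$, the sample size condition reads $n/(kd)\le c_0\lambda^2$. Any fixed ratio of samples to weights is therefore allowed once $\lambda$ is a large enough constant. At such ratios the network is not lazy.

\begin{theorem}\label{thm:rich}
In the setting of Theorem~\ref{thm:main}, with $c_0$ small enough, suppose also that
\begin{itemize}
\item $\sigma$ is not affine, $x$ is uniform on the sphere, and $w^0_1,\dots,w^0_{k/2}$ are independent standard Gaussians;
\item the conditional law in (A2) is Gaussian with covariance at least $I/L$;
\item $n\asymp\alpha^2d$ and $n=O(d\min\{k,d\})$.
\end{itemize}
Then both
\[
\frac1{kd}\|\hat W-W^0\|_F^2\qquad\text{and}\qquad
\frac1k\sum_{j=1}^k\E_x\big(\sigma'(\hat w_j^\top x)-\sigma'(w_j^{0\top}x)\big)^2
\]
are bounded away from zero in probability.
\end{theorem}

The first quantity is the relative squared change of the weights. The second is the mean squared change of the tangent feature vector at a new input. The proof is in Appendix~\ref{app:rich}. For $\alpha=\sqrt k$, the theorem applies when $n\asymp kd$ and $\log^3n\ll k=O(d)$.

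\subsection{Fixed scale: A counterexample at every width}

Neither width nor convexity can replace the growth of $\alpha$.

\begin{theorem}\label{thm:fail}
Let $\sigma=\tanh$, let $x$ be uniform on the sphere, and let $w_1^0,\dots,w^0_{k/2}$ be independent standard Gaussians. Let the labels be i.i.d.\ uniform on $[-1,1]$ and independent of everything else. There are absolute constants $\lambda_0,c>0$ with the following property. For every fixed $\alpha\ge1$ and $\lambda\ge\lambda_0$ there is $\delta>0$ such that, if $n\le\delta d$, then for any sequence of even widths, with probability tending to one, $F$ is strongly convex and
\[
\frac1n\sum_{i=1}^n(y_i-\tilde y_i)^2\le\frac13-\frac c{\alpha^2\lambda^3}.
\]
\end{theorem}

Every predictor has squared risk at least $1/3$ here, so ALO reports predictive power on pure noise. The example satisfies (A1) and (A2). It covers every fixed width in the neural tangent normalization, and arbitrarily large widths in the mean-field normalization.

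\begin{proof}[Proof sketch]
For nearly orthogonal inputs, each fitted value is close to a function $\psi$ of its own scaled residual $s$. Leaving the sample out gives $\psi(0)=0$, whereas ALO gives $\psi(s)-s\psi'(s)$. The function $\psi$ has a cubic term of order $\alpha^{-2}$ whose mean is negative. Appendix~\ref{app:fail} gives the details.
\end{proof}

\section{Arbitrary labels}

We now drop (A2). In this section the pairs $(x_i,y_i)$ are i.i.d.\ with $\E y^2\le L$, and the labels are otherwise unrestricted.

\subsection{Stable regularization paths}

The first result replaces (A2) by conditions that can be observed on the full sample during a sweep over the weight decay.

\begin{corollary}\label{cor:path}
Let $W^0$ be deterministic, and assume (A1) and $n\le L\alpha^2d$. Suppose that, with probability tending to one, the regularization path exists and satisfies $A\succeq\mu I$ and $\|r\|_\infty\le B_n$ throughout. Here $\mu\in(0,1]$ is fixed, $B_n\ge1$, and
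\[
\varepsilon_n:=B_n^3(1+nd^{-3/2})/\alpha\to0 .
\]
Then, with probability tending to one, every $F_{-i}$ has a regularization path, and the endpoints $\theta_{-i}$ satisfy $\max_i|\tilde y_i-f_i(\theta_{-i})|\le C\varepsilon_n$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:chain}(a) gives $\varepsilon\le C\varepsilon_n/B_n^2$ along the path. So Theorem~\ref{thm:local} supplies a point $\theta_{-i}(\lambda')$ with $A\succ0$ for every $\lambda'\ge\lambda$. This point is continuous in $\lambda'$, since it is the unique transversal crossing of $r_i=0$ by the solution of a differential equation that depends continuously on $\lambda'$. It tends to zero because $\lambda'\theta_{-i}=G^\top r_{-i}$ stays bounded. These points therefore form the regularization path of $F_{-i}$.
\end{proof}

For $\alpha=\sqrt k$ and $n\asymp kd$, the error is of order $B_n^3(k^{-1/2}+\sqrt{k/d})$.

\subsection{Quadratic networks}\label{sec:quad}

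When weights decay towards zero, neurons can switch on and off as the data change, and the Jacobian is discontinuous. For quadratic activations we can handle this without any stability assumption. Inputs need not have unit length here. Put $Z(x)=xx^\top-\E xx^\top$ and
\[
f_W(x)=\sum_{j=1}^ka_j\big((w_j^\top x)^2-\E(w_j^\top x)^2\big)=\ip{Z(x)}S,\qquad S=\sum_{j=1}^ka_jw_jw_j^\top ,
\]
with at least $d$ neurons of each sign. We take a global minimizer of
\begin{equation}\label{eq:quad}
\tfrac12\sum_i(y_i-f_W(x_i))^2+\tau\|W\|_F^2+\tfrac\eta2\|S\|_F^2 .
\end{equation}
The weight decay $\tau=\tau_n\ge0$ is arbitrary, and $\eta\ge0$ is fixed. Minimizing over $W$ with $S$ fixed replaces $\|W\|_F^2$ by the nuclear norm of $S$.

Let $\cZ_m$ map a symmetric matrix $S$ to $(\ip{Z(x_i)}S)_{i\le m}$. Our condition involves only the inputs.
\begin{itemize}
\item[(Q)] We have $d\to\infty$, $d^2\le Ln$, and $\E\ip{Z(x)}S^2\le L\|S\|_F^2/n$ for all symmetric $S$. With probability tending to one, $\|\cZ_n\|^2\le L$ and $\cZ_{n-1}^*\cZ_{n-1}+\eta I\succeq I/L$.
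\end{itemize}
For $n\asymp d^2$, condition (Q) holds in each of the following cases:
\begin{itemize}
\item $\eta>0$, and $\sqrt d\,x$ has independent, standardized, uniformly sub-Gaussian coordinates, which may be discrete;
\item $\eta=0$, which is plain weight decay, $x\sim\mathcal N(0,I/d)$, and $n\ge C_0d^2$ for an absolute constant $C_0$.
\end{itemize}
To check this we use Theorem~1 of \citet{alpt}. Suppose $N\ge D$ independent vectors in $\R^D$ have uniformly sub-exponential one-dimensional marginals, and maximal length $O(\sqrt D)$ outside an event of probability $e^{-\sqrt D}$. Then their empirical second-moment matrix is within $O(\sqrt{D/N})$ of its mean with probability at least $1-2e^{-c\sqrt D}$. By the Hanson--Wright inequality this applies to the vectors $dZ(x_i)$ with $D=d(d+1)/2$, after adding rows if $n<D$. In the Gaussian case their second-moment operator is $2I$. The bound on $\|\cZ_n\|$ holds in the same way for uniform inputs on the sphere.

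Fitted values need not be differentiable at discrete labels. We therefore allow $J_{ii}$ in \eqref{eq:alo} to be any limit point of the difference quotients of $\hat y_i$ with respect to $y_i$.

\begin{theorem}\label{thm:quad}
Under (Q), for every sequence $\tau_n\ge0$, we have $\tilde y_n-\hat f_{-n}(x_n)\to0$ in probability. Here $\hat f_{-n}$ minimizes \eqref{eq:quad} without sample $n$.
\end{theorem}

\begin{proof}[Proof sketch]
The fit is a fixed point of eigenvalue soft thresholding. We bound the derivative of this map above and below by the derivatives of smooth maps. The smoothing error is small relative to $\sqrt n$, but its change on deleting a sample could be of order one. We show by exchangeability that this change is nearly orthogonal to any smooth linear response. Monotonicity then lets us use a response smoothed at one scale to control the error at a much finer scale. No density is needed for the inputs or the labels. See Appendix~\ref{app:quad}.
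\end{proof}

\section{Randomized risk estimation}

Let $\phi(y,z)\in[0,1]$ be Lipschitz in $z$, uniformly in $y$. Let $R(\hat f)$ be the mean of $\phi(y,\hat f(x))$ on a new pair, given the fitted network.

We recall Algorithm~1 of \citet{nobel}. It draws $m$ independent Rademacher vectors $\omega$ and forms the estimates $\omega_i(J\omega)_i$ of $J_{ii}$, whose sample variance we call $v_i$. For each integer $m'\in[m/2,m]$, it averages a random subset of $m'$ estimates. It replaces that average by the mean of a normal law with the same center and variance $v_i/m'$, truncated to $[0,1]$. Substituting the result for $J_{ii}$ in \eqref{eq:alo} gives a risk estimate $\hat R(m')$. The output is the intercept of the regression of $\hat R(m')$ on $1/m'$. For the networks of Section~2, each product $J\omega$ requires one linear solve with the training Hessian.

\begin{corollary}\label{cor:risk}
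Assume one of the following:
\begin{enumerate}
\item the setting of Theorem~\ref{thm:main}, with pairs that are i.i.d.\ given $W^0$ and a random target function, these being jointly independent of the inputs;
\item the setting of Corollary~\ref{cor:path};
\item the setting of Theorem~\ref{thm:quad}, with $J$ existing almost surely.
\end{enumerate}
Then $n^{-1}\sum_i\phi(y_i,\tilde y_i)-R(\hat f)\to0$ in probability. The same holds for the output of RandALO whenever $m\to\infty$, at any rate. In the first case the risk is also conditional on the target.
\end{corollary}

\begin{proof}
Complete the training rule symmetrically on the exceptional events. For any symmetric rule, \citet[Lemma 9]{bousquet} show that the exact leave-one-out average satisfies
\[
\E(\hat R_{\rm LOO}-R(\hat f))^2\le\frac1{2n}+3\,\E|\phi(y,\hat f(x))-\phi(y,\hat f_{-n}(x))|.
\]
In the first case we apply this conditionally on $W^0$ and the target.

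In all cases $\|r\|\le\|y\|$. For a global minimizer, compare with the zero function. Along a path, the objective value increases with $\lambda'$ to $\|y\|^2/2$. Exchangeability now gives $r_n=O_P(1)$. In the first two cases, Cauchy--Schwarz, (A1), and Theorem~\ref{thm:local} give
\[
\E_x(\hat f(x)-\hat f_{-n}(x))^2\le C\|\hat\theta-\theta_{-n}\|^2/d=O_P(1/d).
\]
In the third case, (Q) and \eqref{eq:delta} give the bound $O_P(1/n)$. So $\hat R_{\rm LOO}$ is consistent. The prediction bounds and the boundedness of $\phi$ transfer this to ALO.

For RandALO, note that $J$ is symmetric with $0\preceq J\preceq I$. This follows from \eqref{eq:jac} in the first two cases, and from $\hat y$ being a proximal map of $y$ in the third. Hence $\omega_i(J\omega)_i$ has mean $J_{ii}$ and variance $\sum_{l\ne i}J_{il}^2\le1$. The mean of a truncated normal law differs from its mode by at most the untruncated standard deviation. Each corrected diagonal estimate is therefore $J_{ii}+O_P(m^{-1/2})$, with constants uniform in $m'$.

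The proofs of Theorems~\ref{thm:local} and~\ref{thm:quad} bound $1-J_{ii}$ away from zero. Thus $\hat R(m')$ minus the ALO estimate tends to zero in $L^1$, uniformly in $m'$. The regressors $m/m'$ lie in $[1,2]$ and have variance bounded below. So the intercept is a combination of the $\hat R(m')$ whose weights sum to one and have bounded absolute sum.
\end{proof}

\section{Discussion}

The Jacobian formula does not require a network to stay near its initial linearization. It requires the network to be nearly linear over the much shorter distance produced by one sample. Theorems~\ref{thm:main} and~\ref{thm:rich} show that this can hold while the features move by a constant amount. Theorem~\ref{thm:fail} shows that width alone does not ensure it.

We have not settled the question for all networks. For general activations, the result that needs no stability assumption requires (A2) and weight decay at least a constant multiple of $\sqrt{n/d}/\alpha$. Assumption (A2) excludes strong signals in a few fixed directions. We cover those only for quadratic activations or along a stable path. With weaker decay, the minimizer may jump between basins, which a derivative cannot detect. Deep networks, trained output weights, and classification losses are also not covered.

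The counterexample suggests a repair at fixed scale: correct the hidden preactivations of each sample, and then pass them through the activation. This would be an instance of the multi-output ALO that \citet{nobel} ask for. We have not analyzed it.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use two standard facts. First, a monotone function composed with the linear forms on $\R^d$ gives a VC-subgraph class of dimension $O(d)$. If the function is bounded, the logarithm of the $\delta$-covering number of this class in $L^2(Q)$ is at most $Cd\log(C/\delta)$ for every probability measure $Q$ \citep[Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7]{vdv}. Taking differences extends this bound to functions of bounded variation.

Second, consider a process with sub-Gaussian increments. With probability at least $1-2e^{-s^2}$, its oscillation is at most a constant times the sum of its entropy integral and $s$ times its diameter \citep[Theorem 8.1.6]{hdp}.

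\begin{lemma}\label{lem:chain}
Assume (A1) and put $n'=n+d\log^3n$. On an event depending only on $X$, of probability at least $1-3e^{-d}$, the following hold with constants depending only on $\sigma$ and $L$.
\begin{enumerate}
\item[(a)] For every $u\in\R^n$,
\[
\|X\|\le C(1+\sqrt{n/d}),\qquad\alpha b\le C(1+\sqrt n/d),\qquad\alpha N_3(u)\le C\|u\|_\infty(1+nd^{-3/2}).
\]
\item[(b)] Suppose that, given $X$, a random vector $u$ satisfies $\Pr(|\ip ue|>s)\le2e^{-s^2/(2L^2)}$ for all unit $e$ and $s>0$. With conditional probability at least $1-Cn^{-2}$, we have $\|u\|_\infty\le C\sqrt{\log n}$ and
\[
\alpha N_1(u)\le C\sqrt{n'},\qquad\alpha N_2(u)\le C\sqrt{n'/d},\qquad\alpha N_3(u)\le C(\sqrt{\log n}+\sqrt n/d).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take a $1/6$-net of the unit sphere with at most $13^d$ points. Restricting $v$ to this net loses at most a factor of two in $\|X\|$ and in each $N_p$.

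Fix $v$ in the net and put $z_i=\sqrt d\,v^\top x_i$. Write $z=z^>+z^<$, where $z^>$ keeps the entries exceeding $h=L\sqrt{2\log n}$ in absolute value. By (A1),
\[
\E e^{z_i^2/L^2}\le2,\qquad\E e^{(z_i^>)^2/(2L^2)}\le1+2/n,\qquad\E e^{(z_i^</h)^6}\le\exp(2\E z_i^6/h^6).
\]
By Markov's inequality, each of the bounds
\[
\|z\|^2\le C(n+d),\qquad\|z^>\|^2\le Cd,\qquad\|z^<\|_6^6\le Cn'
\]
fails with probability at most $e^{-4d}$. Take a union bound over the net. On the resulting event we also have $\|z^<\|_p^p\le Cn'$ for $2\le p\le6$. Part (a) follows from H\"older's inequality and $n\le d^L$.

In (b), the bound on $\|u\|_\infty$ is a union bound. The entries $z^>$ contribute at most $C\|u\|_\infty d^{-p/2}\|z^>\|_p^p$ to $\alpha N_p(u)$. This is $O(\sqrt{\log n})$ for $p=2,3$. For $p=1$ it is $O(\sqrt d)$, because $\|z^>\|_1\le\|z^>\|^2/h$.

The remaining entries give the process
\[
w\mapsto\sum_iu_i\sigma^{(p)}(w^\top x_i)(z_i^<)^p.
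\]
Its increments are sub-Gaussian with respect to $C\sqrt{n'}$ times the $L^2(Q)$ distance, where $Q$ gives $x_i$ mass proportional to $(z_i^<)^{2p}$. Adjoin the zero function to the class. The two facts above bound the absolute supremum by $C\sqrt{dn'}$ with probability at least $1-2e^{-4d}$. Multiply by $d^{-p/2}$ and take a union bound over the net.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $(X,W^0)$ for which (A2) and Lemma~\ref{lem:chain} apply. Define
\[
\Phi(u)=\max_\theta\big\{\ip u{f(\theta)}-\tfrac\lambda2\|\theta\|^2\big\},\qquad
r=\operatorname*{arg\,min}_u\big\{\tfrac12\|u-y\|^2+\Phi(u)\big\}.
\]
The function $\Phi$ is convex, and it is finite because $f$ grows at most linearly. It is even, since exchanging the weights within each pair of neurons negates $f$ and preserves $\|\theta\|$. So $r$ is an odd $1$-Lipschitz function of $y$.

By (A2), for each unit $e$, the variable $\ip re$ is an odd $L$-Lipschitz function of a standard Gaussian vector. It has mean zero, and Gaussian concentration gives the hypothesis of Lemma~\ref{lem:chain}(b). Thus, for $c_0$ small and $n$ large, with probability at least $1-Cn^{-2}$,
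\begin{equation}\label{eq:n2}
N_2(r)\le C\,\frac{\sqrt{n/d}+\log^{3/2}n}\alpha\le\frac\lambda4 .
\end{equation}
For $u$ near $r$, the maximization defining $\Phi(u)$ is then strongly concave. So $\Phi$ is differentiable at $r$, with gradient $f(\hat\theta)$, where $\hat\theta$ is the maximizer. The optimality conditions for $r$ and $\hat\theta$ read
\[
r=y-f(\hat\theta),\qquad\lambda\hat\theta=G^\top r.
\]
By Lemma~\ref{lem:cert}, $\hat\theta$ is the unique global minimizer of $F$, and $A\succeq3\lambda I/4$. The condition of that lemma persists under small changes of $y$. Hence \eqref{eq:jac} is the Jacobian of the globally optimal fitted values.

\emph{Refits.} Lemma~\ref{lem:chain} also gives
\[
\|r\|_\infty\le C\sqrt{\log n},\qquad\varepsilon\le C\big(\sqrt{\log n}/\alpha+d^{-1/2}\big).
\]
Since $\varepsilon\|r\|_\infty\to0$, Theorem~\ref{thm:local} applies to every $i$ with $\mu=\min\{1,3\lambda/4\}$ and gives the stated error bound. Moreover,
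\[
N_2(r_{-i})\le N_2(r)+b\|r_{-i}-r\|\le\lambda/4+C\varepsilon\|r\|_\infty<\lambda .
\]
By Lemma~\ref{lem:cert}, each $\theta_{-i}$ is the unique global minimizer of $F_{-i}$.

\emph{The path.} With probability tending to one, $b\|y\|\le n$. A global minimizer at weight decay $\lambda'$ satisfies $\|r\|^2+\lambda'\|\theta\|^2\le\|y\|^2$. So $N_2(r)\le\lambda'/4$ whenever $\lambda'\ge4n$.

Cover $[\lambda,4n]$ by a grid of spacing at most $\lambda/(4n)$ in $\log\lambda'$. It has $O(n\log n)$ points. The bound \eqref{eq:n2} applies to the dual solution at any weight decay, so it holds at all grid points with probability tending to one.

Continue the minimizer from a grid point. As long as $N_2(r)\le\lambda/2$, it remains the global minimizer, and
\[
\Big\|\frac{dr}{d\lambda'}\Big\|=\|(I+K)^{-1}GA^{-1}\theta\|\le\tfrac12\|A^{-1/2}\theta\|\le\frac{\|y\|}{\sqrt2\,\lambda'} .
\]
Thus $N_2(r)$ increases by less than $\lambda/4$ before the next grid point. Lemma~\ref{lem:cert} therefore applies at every $\lambda'\ge\lambda$. The resulting minimizers are continuous in $\lambda'$ by the implicit function theorem, and they tend to zero.
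\end{proof}

\section{Proof of Theorem~\ref{thm:rich}}\label{app:rich}

Let $G_0$ be $G$ at initialization, and put $K_0=G_0G_0^\top$ and $H=K_0(I+K_0)^{-1}$. Let $\zeta$ be a standard normal variable.

\emph{The initial features have effective dimension of order $n$.} Define $\bar G$, $\bar K$, and $\bar H$ in the same way, with $\sigma'-\E\sigma'(\zeta)$ in place of $\sigma'$. The hypotheses imply $k\to\infty$, so $\tr\bar K/n\to\operatorname{Var}\sigma'(\zeta)>0$ in probability.

For $w$ standard Gaussian, the Hermite expansion bounds the covariance of $\sigma'(w^\top x)$ and $\sigma'(w^\top x')$ by $C|x^\top x'|$ in absolute value. So for $i\ne l$,
\[
\E\bar K_{il}^2\le C\,\E\big[(x_i^\top x_l)^2\big(k^{-1}+(x_i^\top x_l)^2\big)\big]\le\frac C{kd}+\frac C{d^2}\le\frac Cn .
\]
Hence $\|\bar K\|_F^2=O_P(n)$. Cauchy--Schwarz on the eigenvalues gives
\[
\tr\bar H\ge\frac{(\tr\bar K)^2}{\tr\bar K+\|\bar K\|_F^2}.
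\]
The matrix $G_0-\bar G$ has rank at most $d=o(n)$, so interlacing gives $\tr H\ge\tr\bar H-d$. Thus $n/\tr H=O_P(1)$.

Given $(X,W^0)$, the variable $y^\top Hy$ has mean at least $\tr H/L$ and variance at most $C\tr H$. Therefore $n/y^\top Hy=O_P(1)$.

\emph{The weights move.} Lemma~\ref{lem:chain}(b) applies to $y$ as well as to $r$, so both have $N_2\le\lambda/4$ with probability tending to one. From $F(\hat\theta)\le F(0)$ and a Taylor expansion of $\ip yf$ at zero,
\[
\tfrac12\|\hat y\|^2\le\ip y{\hat y}-\tfrac\lambda2\|\hat\theta\|^2\le\|G_0^\top y\|\,\|\hat\theta\| .
\]
Here $\|G_0^\top y\|=O_P(\sqrt n)$, since $\tr K_0\le Cn$. Stationarity gives $\|G_0^\top r\|\le(\lambda+N_2(r))\|\hat\theta\|$. As $H\preceq K_0$ and $H\preceq I$,
\[
\|H^{1/2}y\|\le\|G_0^\top r\|+\|\hat y\|\le2\lambda\|\hat\theta\|+O_P(n^{1/4})\|\hat\theta\|^{1/2}.
\]
Consequently $n/\|\hat\theta\|^2=O_P(1)$. The first quantity in the theorem equals $\|\hat\theta\|^2/(\alpha^2d)$, which proves the first claim.

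\emph{The features move.} For $c_0$ small, with probability tending to one, every neuron satisfies
\[
\|\hat w_j-w_j^0\|\le N_1(r)/\lambda\le\sqrt d/4.
\]
Combine this with the first claim. With probability as close to one as we wish, a fraction $c>0$ of the neurons have $\|w_j^0\|^2/d=1+o(1)$ and $c\le\|\hat w_j-w_j^0\|^2/d\le1/16$.

For such neurons, any limit law of $(w_j^{0\top}x,\hat w_j^\top x)$ is that of a centered Gaussian pair $(\zeta,\zeta')$ with $c\le\E(\zeta-\zeta')^2\le1/16$. Either this pair is nondegenerate, or $\zeta'=\kappa\zeta$ with $0<\kappa\ne1$. In both cases, $\sigma'(\zeta)=\sigma'(\zeta')$ almost surely would force the continuous function $\sigma'$ to be constant. Compactness of the set of limiting covariances gives the second claim. \qed

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

All constants in this proof are absolute. Put $\Gamma=XX^\top$. For $n\le\delta d$ and $\delta\le1$, we have $\|\Gamma-I\|\le C\sqrt\delta$ with probability tending to one \citep[Theorem 5.58]{vershynin}. Take $\delta$ small enough that this is at most $1/2$.

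Since $|f_W|\le\alpha$, the residual at any $\theta$ has entries of size at most $2\alpha$. Its seminorm $N_2$ is therefore at most $C\|X\|^2$. So $F$ is strongly convex for $\lambda\ge\lambda_0$.

\emph{Comparison with orthogonal inputs.} The fitted preactivations $u_j=X\hat w_j\in\R^n$ solve
\begin{equation}\label{eq:pre}
u_j=Xw_j^0+\frac{a_j}{\alpha\lambda}\Gamma\big(r\odot\sigma'(u_j)\big),\qquad r=y-\frac\alpha k\sum_ja_j\sigma(u_j),
\end{equation}
where $\odot$ is the entrywise product. The matrix in \eqref{eq:jac} is
\[
K=\frac1k\sum_jD_j(\lambda\Gamma^{-1}-E_j)^{-1}D_j,\qquad E_j=\frac{a_j}\alpha\diag\big(r\odot\sigma''(u_j)\big).
\]
Let a star denote the same quantities with $\Gamma$ replaced by $I$ and $Xw_j^0$ unchanged.

In the norm $(k^{-1}\sum_j\|u_j\|^2)^{1/2}$, the map in \eqref{eq:pre} has Lipschitz constant at most $C/\lambda\le1/2$. Replacing $\Gamma$ by $I$ changes its values by at most $C\sqrt{\delta n}$. The two fixed points are thus within $C\sqrt{\delta n}$ of each other, and $\|r-r^*\|\le C\alpha\sqrt{\delta n}$.

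The resolvent identity now gives $\|K-K^*\|_F\le C\sqrt{\delta n}$. Both matrices lie between $0$ and $I$. Hence, uniformly in $k$,
\begin{equation}\label{eq:close}
\|\tilde y-\tilde y^*\|\le C\alpha\sqrt{\delta n}.
\end{equation}

\emph{The orthogonal problem.} For small $t$, let $\varphi(t;z)=\sigma(u)$, where $u=z+t\sigma'(u)$. For $\sigma=\tanh$, this function is analytic and bounded on a disc in $t$ whose radius does not depend on $z\in\R$. By Lagrange inversion, its coefficient of $t^3$ is $((\sigma')^4)''(z)/6$.

The starred problem separates over samples. With $s_i=r_i^*/\lambda$, pairing gives
\[
\hat y_i^*=\psi_i(s_i),\qquad K_{ii}^*=\frac{\psi_i'(s_i)}\lambda,\qquad
\psi_i(s)=\frac\alpha k\sum_{j\le k/2}\big[\varphi(s/\alpha;w_j^{0\top}x_i)-\varphi(-s/\alpha;w_j^{0\top}x_i)\big].
\]
Here $|s_i|/\alpha\le2/\lambda$ is small. The function $\psi_i$ is odd and satisfies $|\psi_i(s)|\le C|s|$, so $r_i^*=y_i+O(1/\lambda)$. Its cubic coefficient is $\kappa_i/\alpha^2$, where $\kappa_i$ is the average of $((\sigma')^4)''(w_j^{0\top}x_i)/6$ over $j\le k/2$. Therefore
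\[
\tilde y_i^*=\psi_i(s_i)-s_i\psi_i'(s_i)=-\frac{2\kappa_iy_i^3}{\alpha^2\lambda^3}+O\Big(\frac1{\alpha^2\lambda^4}\Big).
\]

Given $W^0$, the variables $\kappa_iy_i^4$ are bounded and i.i.d. Since $\|w_j^0\|^2/d\to1$ in probability, Gaussian integration by parts shows that their average converges in probability to
\[
\frac{\E y^4}6\,\E\big[((\sigma')^4)''(\zeta)\big]=\frac1{30}\,\E\big[(\zeta^2-1)\operatorname{sech}^8\zeta\big].
\]
This is negative, because $\operatorname{sech}^8\zeta$ is a strictly decreasing function of $\zeta^2$. For $\lambda_0$ large it follows that
\[
\frac1n\|y-\tilde y^*\|^2\le\frac13-\frac{3c}{\alpha^2\lambda^3}+o_P(1)
\]
for an absolute $c>0$. Choosing $\delta$ small in \eqref{eq:close} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:quad}}\label{app:quad}

We work on the event in (Q). Symmetric matrices carry the Frobenius norm. Hats refer to the full sample, unhatted quantities refer to the first $n-1$ samples, and $\Delta$ denotes the former minus the latter. Write $Z=Z(x_n)$ and $r=y_n-\ip Z{\hat S}$. Comparison with $S=0$ and exchangeability give $\E r^2\le L$.

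\paragraph{Step 1: Linear responses.}
Put $\gamma=1/(L+\eta)$ and
\[
T=I-\gamma(\cZ_{n-1}^*\cZ_{n-1}+\eta I),\qquad\hat T=T-\gamma\ip Z\cdot Z.
\]
Both operators have norm at most $1-\gamma/L<1$. Let $P$ apply the soft threshold $p$ at level $\gamma\tau$ to the eigenvalues of its argument. This map is $1$-Lipschitz.

The optimality conditions are $S=P(U)$ and $U=TS+\gamma\sum_{i<n}y_iZ(x_i)$, and likewise for the full sample. Subtracting,
\begin{equation}\label{eq:delta}
\Delta U=T\Delta S+\gamma rZ,\qquad\text{so}\qquad\|\Delta S\|\le\|\Delta U\|\le C|r|.
\end{equation}
For a self-adjoint operator $0\preceq M\preceq I$ on symmetric matrices, define
\[
\rho(M)=(I-TM)^{-1}Z,\qquad q(M)=\gamma\ip Z{M\rho(M)}.
\]
Both are bounded by constants. Substituting $Z=\rho-TM\rho$ shows that
\begin{equation}\label{eq:id}
V=TB+\gamma sZ\quad\Longrightarrow\quad\ip ZB-s\,q(M)=\ip{\rho(M)}{B-MV}.
\end{equation}
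Suppose $0\preceq M\preceq M'\preceq I$. Along the segment from $M$ to $M'$, the derivatives are
\[
\dot q=\gamma\ip\rho{(M'-M)\rho},\qquad\dot\rho=(I-TM_s)^{-1}T(M'-M)\rho,
\]
where $M_s$ is the current point. Thus $\|\dot\rho\|^2\le C\dot q$, and integrating gives
\begin{equation}\label{eq:mono}
\|\rho(M')-\rho(M)\|^2\le C\big(q(M')-q(M)\big).
\end{equation}
In particular $q$ is monotone and nonnegative.

\paragraph{Step 2: Smooth bounds on the Jacobian.}
Let $\chi(z)=\min\{1,\max\{0,z\}\}$. For $w\in(0,1]$, define $p_\pm^w$ by $p_\pm^w(0)=0$ and
\[
(p_-^w)'(u)=\chi\Big(\frac{|u|-\gamma\tau}{w\sqrt d}-1\Big),\qquad
(p_+^w)'(u)=\chi\Big(\frac{|u|-\gamma\tau}{w\sqrt d}+2\Big).
\]
These derivatives lie below and above $p'$, respectively. They are monotone in $w$ and are $1/(w\sqrt d)$-Lipschitz in $u$. Let $P_\pm^w$ be the corresponding matrix functions, and put $g_\pm^w=P-P_\pm^w$. Then $g_\pm^w$ is $2$-Lipschitz, and $\|g_\pm^w(U)\|\le2wd$ for every $U$.

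We use the Daleckii--Krein formulas \citep[Section V.3]{bhatia}. Let $P_*$ be the matrix function of a smooth $p_*$, and let $p_*^{[1]},p_*^{[2]}$ be its divided differences. In an eigenbasis of $U$, with eigenvalues $u_a$,
\[
DP_*(U)[E]_{ab}=p_*^{[1]}(u_a,u_b)E_{ab},\qquad
D^2P_*(U)[E,V]_{ac}=\sum_bp_*^{[2]}(u_a,u_b,u_c)(E_{ab}V_{bc}+V_{ab}E_{bc}).
\]
First divided differences are averages of $p_*'$. So an ordering of scalar derivatives implies the same ordering of the operators $DP_*$.

Second divided differences are at most $\|p_*''\|_\infty/2$ in size. Hence the map $E\mapsto D^2P_*[E,V]$ has operator norm at most $\|p_*''\|_\infty\|V\|$. Summing its squared coefficients bounds its Hilbert--Schmidt norm by $\sqrt d\,\|p_*''\|_\infty\|V\|$. By mollification, for $P_*=P_\pm^w$ we obtain
\begin{equation}\label{eq:lip}
\|DP_*(U+V)-DP_*(U)\|_{\rm op}\le\frac{\|V\|}{w\sqrt d},\qquad
\|DP_*(U+V)-DP_*(U)\|_{\rm HS}\le\frac{\|V\|}w .
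\end{equation}

Let $\rho_\pm^w$ and $q_\pm^w$ be the responses at $M=DP_\pm^w(\hat U)$. We claim that $q_*=J_{nn}/(1-J_{nn})$ satisfies
\begin{equation}\label{eq:bracket}
q_-^w\le q_*\le q_+^w\qquad\text{for every }w.
\end{equation}
Change $y_n$ by $h$, and let $\delta$ denote the resulting changes in the full fit. Then $\delta U=T\delta S+\gamma(\delta r)Z$.

A sufficiently fine mollification of $p$ has derivative between $(p_-^w)'$ and $(p_+^w)'$. Average its matrix derivative over the segment from $\hat U$ to $\hat U+\delta U$, and take a subsequential limit as the mollification is removed. This gives $\delta S=\bar M\delta U$, where $\bar M$ lies between the averages of $DP_-^w$ and $DP_+^w$ over that segment.

It follows that $\delta\hat y_n=q(\bar M)\delta r$. Since $\delta r=h-\delta\hat y_n$, we have $\delta\hat y_n/h=q(\bar M)/(1+q(\bar M))$. Letting $h\to0$ proves \eqref{eq:bracket}.

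The error we must bound is
\[
\tilde y_n-\hat f_{-n}(x_n)=\ip Z{\Delta S}-rq_*.
\]
By \eqref{eq:delta}, \eqref{eq:id}, and the first bound in \eqref{eq:lip}, for each fixed $w$,
\begin{equation}\label{eq:err}
\ip Z{\Delta S}-rq_\pm^w=\ip{\rho_\pm^w}{\Delta g_\pm^w}+o_P(1),\qquad\Delta g:=g(\hat U)-g(U).
\end{equation}

\paragraph{Step 3: Fine errors are orthogonal to coarse responses.}
Fix a sign, which we omit from the notation, and fix $w_0$. We show that for every $\epsilon>0$,
\begin{equation}\label{eq:weak}
\lim_{w\to0}\limsup_{n\to\infty}\Pr\big(|\ip{\rho^{w_0}}{\Delta g^w}|>\epsilon\big)=0 .
\end{equation}
This is an analogue of the classical fact that uniformly small functions with bounded gradients have weakly small gradients. Deleting a sample plays the role of differentiation.

Write $P_*=P^{w_0}$, $M=DP_*(\hat U)$, $\rho=\rho(M)$, $q=q(M)$, and $g=g^w$. The $O_P$ bounds in this step may depend on $w_0$ but not on $w$. By contraction, there is a unique solution of
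\[
B=P_*(U+V)-P_*(U)+g(U),\qquad V=TB .
\]
Define $\hat B,\hat V$ in the same way from $\hat U,\hat T$. All four matrices have norm at most $Cwd$.

The matrix $B$ is a function of the first $n-1$ samples. So (Q) gives $\ip ZB=O_P(w)$. The matrix $\hat B$ is a symmetric function of the full sample, and
\[
\sum_i\ip{Z(x_i)}{\hat B}^2\le L\|\hat B\|^2\le Cw^2n.
\]
By exchangeability, $\beta:=\ip Z{\hat B}=O_P(w)$.

Next, $\Delta V=T\Delta B-\gamma\beta Z$ and $\|\Delta B\|\le\|\Delta V\|+4\|\Delta U\|$. Since $\|T\|\le1-\gamma/L$, both $\Delta B$ and $\Delta V$ are $O_P(1)$. Put $M'=DP_*(\hat U+\hat V)$. The first bound in \eqref{eq:lip} gives, in norm,
\[
\Delta B=M'(\Delta U+\Delta V)-M\Delta U+\Delta g+o_P(1).
\]
Apply \eqref{eq:id} to $(\Delta B,\Delta V)$ with $s=-\beta$:
\begin{equation}\label{eq:aux}
\ip\rho{\Delta g}=\ip Z{\Delta B}+\beta q-\ip{(M'-M)\rho}{\Delta U+\Delta V}+o_P(1).
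\end{equation}
The first two terms on the right are $O_P(w)$.

For the third, note that $(I-\hat TM)\rho=(1+q)Z$. Thus $\rho=(1+q)RZ$, where $R=(I-\hat TM)^{-1}$. The operator $(M'-M)R$ is a symmetric function of the full sample. By the second bound in \eqref{eq:lip},
\[
\sum_i\|(M'-M)RZ(x_i)\|^2\le\|M'-M\|_{\rm HS}^2\,\|R\|^2\,\|\cZ_n\|^2\le\frac{Cw^2d^2}{w_0^2}.
\]
Since $d^2\le Ln$, exchangeability gives $\|(M'-M)\rho\|=O_P(w)$. Now \eqref{eq:aux} proves \eqref{eq:weak}.

\paragraph{Step 4: Matching the two scales.}
Fix an integer $N$. Using \eqref{eq:weak}, choose deterministic $w_1>\dots>w_{N+1}$ successively so that, for both signs and every $l\le N$,
\[
\limsup_n\Pr\big(|\ip{\rho^{w_l}}{\Delta g^{w_{l+1}}}|>1/N\big)\le1/N^2 .
\]
For each sign, the numbers $q^{w_l}$ are monotone in $l$ and bounded. So some $l\le N$, possibly random, satisfies $|q^{w_l}-q^{w_{l+1}}|\le C/N$. By \eqref{eq:mono}, $\|\rho^{w_l}-\rho^{w_{l+1}}\|\le C/\sqrt N$.

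Apply \eqref{eq:err} at $w_{l+1}$, and use $\|\Delta g^{w_{l+1}}\|\le C|r|$. Outside an event of probability $2/N+o(1)$,
\[
|\ip Z{\Delta S}-rq^{w_{l+1}}|\le\frac1N+\frac{C|r|}{\sqrt N}+o_P(1)
\]
holds for each sign, with its own $l$. By \eqref{eq:bracket}, $q_*$ lies between these two values of $q$, so the same bound holds with $q_*$ in their place. Since $r=O_P(1)$, letting $n\to\infty$ and then $N\to\infty$ proves the theorem. \qed

\end{document}
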